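# A SHORT CONVERGENCE PROOF FOR DEFLECTED CONDITIONAL APPROXIMATE SUBGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Antonio and Frangioni [*SIAM J. Optim.*, 20 (2009), pp. 357–386] analyzed subgradient methods that combine deflection, projection of the direction, and an inexact oracle. Their main result, Theorem 3.5, concerns the corrected Polyak stepsize for a finite convex function that is bounded below on a closed convex set. We give a short, self-contained proof of the whole theorem. The proof follows one inner product through a scalar averaging recursion and yields a single estimate, from which the three original estimates follow by substitution. The estimate is attained in one-dimensional examples, and the original restriction on the projection scheme is not needed. The same recursion gives the accuracy bounds of the companion theorem on diminishing stepsizes with bounded directions. One assertion of that companion theorem, convergence of the whole sequence of iterates, is shown to fail in general when the oracle error does not vanish.

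**Key words.** convex programming, subgradient methods, Polyak stepsize, deflection, inexact oracle

**AMS subject classification.** 90C25

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex, let $X\subseteq\mathbb{R}^n$ be nonempty, closed, and convex, and consider the problem

$$f^*=\inf\{\,f(x)\;:\;x\in X\,\}. \tag{1.1}$$

At the iterate $x_k\in X$, an oracle supplies a $\sigma_k$-*subgradient* for some $\sigma_k\ge0$, that is, a vector $g_k$ such that

$$f(z)\ge f(x_k)+\langle g_k,z-x_k\rangle-\sigma_k\qquad\text{for all } z\in\mathbb{R}^n. \tag{1.2}$$

Starting from $x_1\in X$, a subgradient method chooses a direction $d_k$ and a stepsize $\nu_k\ge0$ and sets

$$x_{k+1}=P_X(x_k-\nu_kd_k), \tag{1.3}$$

where $P_X$ is the Euclidean projection onto $X$.

The classical choice is $d_k=g_k$ [9]. There are two common ways to reduce its tendency to zig-zag. *Deflection* mixes $g_k$ with the preceding direction [4, 3]. *Conditional* methods use the tangent cone $T_k$, the closed convex cone generated by $X-x_k$, and replace a vector $w_k$ by $\widehat w_k=-P_{T_k}(-w_k)$. D'Antonio and Frangioni [5] combined the two in the scheme

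$$\tilde d_k=\alpha_k\bar g_k+(1-\alpha_k)v_k,\qquad \widehat d_k=-P_{T_k}(-\tilde d_k), \tag{1.4}$$

$$\bar g_k\in\{g_k,\widehat g_k\},\qquad d_k\in\{\tilde d_k,\widehat d_k\},\qquad v_{k+1}\in\{\tilde d_k,\widehat d_k\}, \tag{1.5}$$

with $\alpha_k\in[0,1]$ and $\alpha_1=1$. Any of the eight options in (1.5) may be taken at any iteration. A computational study of such methods can be found in [6].

The central result of [5] is its Theorem 3.5, which gives three accuracy estimates for a corrected Polyak stepsize, together with statements on the iterates. Its proof shows that the direction is itself an approximate subgradient of the constrained objective. It then bounds the associated error by an auxiliary sequence, studies that sequence in two asymptotic lemmas, and runs a separate contradiction argument for each estimate. We know of no other proof of the full theorem.

Shorter arguments exist in special cases, and we build on them. For an exact oracle and a known optimal value, one can show by induction that the preceding direction has a nonnegative inner product with $x_k-x^*$, where $x^*$ is optimal. This idea goes back to Camerini, Fratta, and Maffioli [4]; see also [3] and, for a concise unconstrained version, [10, Lemma 4.2]. For projected momentum methods with a constant averaging parameter, Alacaoglu et al. [1, Lemma 1] split the inner product in the way we do in (2.3). Without deflection, inexact targets are treated in [2] and inexact oracles in [7]. None of these results contains the theorem of [5].

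In this article we show that the inner product argument is enough for the whole theorem. With errors, the inner product need not stay nonnegative, but its shortfall from a suitable reference value obeys a plain averaging recursion. One elementary lemma (section 2) and one contradiction argument then give Theorem 3.1, and the theorem of [5] is Corollary 3.2. These three statements make up the complete proof. Section 3.2 shows that the estimate is tight, and section 4 applies the lemma to diminishing stepsizes.

## 2. Preliminary results

Throughout, the iterates are generated by (1.2)–(1.5), and $X^*$ is the possibly empty set of solutions of (1.1). We write

$$f_k=f(x_k),\qquad f^\infty=\liminf_{k\to\infty}f_k,\qquad \sigma^*=\limsup_{k\to\infty}\sigma_k,\qquad t_k=\nu_k\|d_k\|^2.$$

As in [5], we assume that $f^*>-\infty$ and $\sigma^*<\infty$.

Only textbook facts are used without proof. The function $f$ is continuous. The projection onto a nonempty closed convex set $C$ is nonexpansive and satisfies $\langle w-P_C(w),z-P_C(w)\rangle\le0$ for all $z\in C$.

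### 2.1. A technical lemma

The next lemma holds for every stepsize rule. Its geometric ingredients also appear in [5, section 2.1], and we prove them here.

**LEMMA 2.1.** *Fix $y\in X$, and let $q_k=\langle\tilde d_k,x_k-y\rangle$ and $q_0=t_0=0$. For all $k\ge1$,*

$$\|\widehat w\|\le\|w\|,\qquad \langle\widehat w,x_k-z\rangle\ge\langle w,x_k-z\rangle\qquad(w\in\mathbb{R}^n,\ z\in X), \tag{2.1}$$

*where $\widehat w=-P_{T_k}(-w)$, and*

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-\nu_k(2q_k-t_k), \tag{2.2}$$

$$q_k\ge\alpha_k\,(f_k-f(y)-\sigma_k)+(1-\alpha_k)(q_{k-1}-t_{k-1}). \tag{2.3}$$

*Moreover, if $\{x_k\}$ is bounded, then so is $\{d_k\}$.*

*Proof.* The first inequality in (2.1) follows from nonexpansiveness and $P_{T_k}(0)=0$. The second is the projection inequality for $-w$, tested at the point $-\widehat w+(z-x_k)\in T_k$.

By (2.1), both $\langle d_k,x_k-y\rangle$ and $\langle v_{k+1},x_k-y\rangle$ are at least $q_k$. Expanding the right-hand side of $\|x_{k+1}-y\|^2\le\|x_k-\nu_kd_k-y\|^2$ therefore gives (2.2).

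Next, (2.1) with $z=x_{k+1}$, together with $\|\widehat d_k\|\le\|d_k\|$ and $\|x_k-x_{k+1}\|\le\nu_k\|d_k\|$, gives

$$\langle v_{k+1},x_k-x_{k+1}\rangle\le\langle\widehat d_k,x_k-x_{k+1}\rangle\le t_k.$$

Hence $\langle v_{k+1},x_{k+1}-y\rangle\ge q_k-t_k$. Also, $\langle\bar g_k,x_k-y\rangle\ge f_k-f(y)-\sigma_k$ by (1.2) and (2.1). Taking the inner product of $\tilde d_k$ in (1.4) with $x_k-y$ now gives (2.3).

Finally, if $g_k\ne0$, then (1.2) gives $\|g_k\|\le f(x_k+g_k/\|g_k\|)-f_k+\sigma_k$. Thus $\{g_k\}$ is bounded whenever $\{x_k\}$ is. By (2.1) and induction, $\|d_k\|\le\|\tilde d_k\|\le\max_{j\le k}\|g_j\|$. ∎

## 3. Stepsize-restricted approaches

### 3.1. Polyak stepsize

Given *corrections* $\gamma_k\in\mathbb{R}$, let $\lambda_k=f_k-f^*-\gamma_k$. The corrected Polyak rule of [5, (3.1) and (3.5)] is

$$\nu_k=\beta_k\frac{\lambda_k}{\|d_k\|^2}, \tag{3.1}$$

where, for a fixed $\beta^*>0$,

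$$\lambda_k\ge0\ \Rightarrow\ \beta^*\le\beta_k\le\alpha_k\le1,\qquad\qquad \lambda_k<0\ \Rightarrow\ \alpha_k=\beta_k=0. \tag{3.2}$$

When $d_k=0$ the stepsize has no effect, and we set $\nu_k=0$. Thus $t_k\le\beta_k\lambda_k$ for all $k$, with equality if $d_k\ne0$.

We call iteration $k$ *active* if $\lambda_k\ge0$. All other iterations have $\nu_k=0$. Since $\alpha_1=1$, condition (3.2) requires the first iteration to be active. Define

$$\Gamma=\inf_{k\text{ active}}(2\alpha_k-\beta_k)\in[\beta^*,2),\qquad \gamma^*=\liminf_{k\to\infty}\gamma_k,\qquad \rho=\limsup_{k\to\infty}\,\max\{\sigma_k-\gamma_k,0\}.$$

The restriction to active iterations is implicit in [5], where $\Gamma\ge\beta^*$ is part of the statement. The number $\rho$ measures how far the correction falls short of the oracle error.

**THEOREM 3.1.** *Under* (3.1) *and* (3.2),

$$f^\infty\le f^*+\max\Big\{\,\gamma^*,\ \sigma^*+\Big(\frac2\Gamma-1\Big)\rho\,\Big\}. \tag{3.3}$$

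*Proof.* Suppose that (3.3) fails. Since $f^\infty-f^*>\gamma^*$, we have

$$\limsup_{k\to\infty}\lambda_k>0, \tag{3.4}$$

so infinitely many iterations are active. Since $f^\infty-f^*-\sigma^*+\rho>2\rho/\Gamma$, we can choose $E$ slightly larger than $\rho$, and then $y\in X$ with $f(y)$ close to $f^*$, such that

$$f(y)-f^*+\rho<E,\qquad f^\infty-f(y)-\sigma^*+E>2E/\Gamma.$$

Let $u_k=f_k-f(y)-\sigma_k+E$. The first inequality gives $\lambda_k\le u_k$ for large $k$, and the second gives $\Gamma\liminf_k u_k>2E>0$. Hence there is a $K$ such that

$$u_k>0\quad\text{and}\quad t_k\le\beta_ku_k\le\alpha_ku_k\qquad\text{for all }k\ge K. \tag{3.5}$$

Consider the shortfall $r_k=\alpha_ku_k-q_k$. For $k>K$, (3.5) gives $q_{k-1}-t_{k-1}\ge-r_{k-1}$. So (2.3) yields $q_k\ge\alpha_k(u_k-E)-(1-\alpha_k)r_{k-1}$, that is,

$$r_k-E\le(1-\alpha_k)(r_{k-1}-E). \tag{3.6}$$

All the factors $1-\alpha_k$ lie in $[0,1]$, and infinitely many are at most $1-\beta^*$. Therefore $\limsup_k r_k\le E$. It follows that, for some $\delta>0$ and all large active $k$,

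$$2q_k-t_k\ \ge\ (2\alpha_k-\beta_k)u_k-2r_k\ \ge\ \Gamma u_k-2r_k\ \ge\ \delta. \tag{3.7}$$

Since $\nu_k=0$ at the other iterations, (2.2) gives

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-\delta\nu_k\qquad\text{for all large }k.$$

Thus $\{x_k\}$ is bounded and $\nu_k\to0$. By Lemma 2.1, $\{d_k\}$ is bounded, and so $t_k\to0$. But for large active $k$, (2.1) and (3.7) give $\langle d_k,x_k-y\rangle\ge q_k>0$. Hence $d_k\ne0$ and $t_k=\beta_k\lambda_k\ge\beta^*\lambda_k$ for these $k$, which contradicts (3.4). ∎

The next statement is [5, Theorem 3.5], without its hypothesis [5, (2.13)] that $d_k=\tilde d_k$ imply $v_{k+1}=\tilde d_k$.

**COROLLARY 3.2.** *Under* (3.1) *and* (3.2), *the following hold.*

(i) *Let $\bar\gamma=\max\{-\gamma^*,0\}$, $\alpha_{\max}=\sup_k\alpha_k$, and*

$$\Delta=\sigma^*+\bar\gamma\Big(\frac{1-\beta^*}{\beta^*}+\frac{\alpha_{\max}}2\Big).$$

*If $\limsup_k\gamma_k\le2\Delta/\Gamma$, then $f^\infty\le f^*+2\Delta/\Gamma$.*

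(ii) *If $\gamma^*=\xi\sigma^*$ with $\xi\in[0,1]$, then $f^\infty\le f^*+\sigma^*(\xi+2(1-\xi)/\Gamma)$.*

(iii) *If $\gamma_k=\sigma_k$ for all $k$, then $f^\infty\le f^*+\sigma^*$. If also $X^*\ne\emptyset$, then $\{x_k\}$ has a cluster point $x^\infty\in X$ with $f(x^\infty)=f^\infty$. If moreover $\sigma^*=0$, then $x_k\to x^\infty\in X^*$.*

*Proof. Point* i. We may assume $\bar\gamma<\infty$, since otherwise $\Delta=\infty$. The first term of the maximum in (3.3) is at most $2\Delta/\Gamma$ by hypothesis. For the second, $\rho\le\sigma^*+\bar\gamma$ gives

$$\Gamma\sigma^*+(2-\Gamma)\rho\le2\sigma^*+(2-\Gamma)\bar\gamma\le2\Delta,$$

because $2-\Gamma\le2(1-\beta^*)+\beta^*\le2(1-\beta^*)/\beta^*+\alpha_{\max}$.

*Point* ii. Substitute $\gamma^*\le\sigma^*$ and $\rho\le(1-\xi)\sigma^*$ in (3.3).

*Point* iii. The estimate is (3.3) with $\gamma^*\le\sigma^*$ and $\rho=0$. Now take any $y\in X^*$. Then $f_k-f(y)-\sigma_k=\lambda_k$, and $t_k\le\alpha_k\lambda_k$ by (3.2). So (2.3) gives

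$$q_k-t_k\ge(1-\alpha_k)(q_{k-1}-t_{k-1}).$$

By induction $q_k\ge t_k\ge0$, and (2.2) shows that $\|x_k-y\|$ is nonincreasing. Thus $\{x_k\}$ is bounded, and along some subsequence $f_k\to f^\infty$ and $x_k\to x^\infty\in X$. By continuity, $f(x^\infty)=f^\infty$. If $\sigma^*=0$, then $x^\infty\in X^*$, and the choice $y=x^\infty$ shows that the whole sequence converges. ∎

Three features account for the brevity of the proof.

1. The direction is tested against a single point $y$. We never need it to be an approximate subgradient, so the error bookkeeping of [5, Lemmas 2.6 and 3.1, Corollary 3.2] is not required.
2. The oracle error, the correction, and the suboptimality of $y$ are absorbed into the constant $E$ before the recursion is iterated. The single line (3.6) then replaces the asymptotic estimates of [5, Lemmas 3.3 and 3.4] and serves all three cases.
3. The final contradiction is between $t_k\to0$ and (3.4). Zero directions need no separate argument, and $\lambda_k$ has to stay away from zero only along a subsequence. This matters in case (ii), where the hypothesis controls only the lower limit of $\gamma_k$.

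### 3.2. Tightness of the estimate

For $\alpha_k\equiv1$ and $\gamma_k\equiv0$, (3.3) reduces to Kiwiel's bound $f^\infty\le f^*+2\sigma^*/(2-\sup_k\beta_k)$; see [7] and [5, (3.16)]. The following examples show that the short proof loses nothing in terms of the parameters it uses.

**OBSERVATION 3.3.** *Let $f(x)=|x|$ and $X=\mathbb{R}$. For any $\sigma\ge0$, $\gamma\in\mathbb{R}$, and $\Gamma\in(0,2)$, there is a run satisfying* (3.1) *and* (3.2), *with this value of $\Gamma$, with $\gamma_k\equiv\gamma$, and with $\sigma_k=\sigma$ for $k\ge2$, for which* (3.3) *is an equality.*

*Proof.* Let $(\alpha,\beta)=(\Gamma,\Gamma)$ if $\Gamma\le1$, and $(\alpha,\beta)=(1,2-\Gamma)$ otherwise. In both cases $2\alpha-\beta=\Gamma$ and $\alpha(2-\Gamma)=\beta(2-\alpha)$. Take $\beta_k\equiv\beta$, and $\alpha_k=\alpha$ for $k\ge2$.

If $\gamma\ge\sigma$, start at $x_1=\gamma$. Then $\lambda_k\equiv0$ and $f^\infty=\gamma$, as required.

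Otherwise $\rho=\sigma-\gamma>0$. Set

$$h=\sigma+(2/\Gamma-1)\rho,\qquad g=1-\sigma/h,\qquad d=\alpha g/(2-\alpha).$$

Then $0<d\le g\le1$ and $\beta(h-\gamma)=2\beta\rho/\Gamma=2hd$. A number $s\in[-1,1]$ is an $\varepsilon$-subgradient at $x$ whenever $sx\ge|x|-\varepsilon$. We may therefore take $x_1=h$, $g_1=d$, and $\sigma_1=h(1-d)$, and afterwards let the oracle return $\pm g$ at $\pm h$.

If $(x_k,d_k)=\pm(h,d)$, the step has length $\beta(h-\gamma)/d=2h$, so $x_{k+1}=\mp h$. The next direction is $d_{k+1}=\pm((1-\alpha)d-\alpha g)=\mp d$. Hence $f_k=h$ for all $k$. ∎

## 4. Deflection-restricted approaches

The companion result [5, Theorem 4.5] concerns stepsizes chosen in advance. Its hypotheses include

$$\sum_{k}\nu_k=\infty,\qquad\sum_k\nu_k^2<\infty,\qquad D=\sup_k\|d_k\|<\infty, \tag{4.1}$$

and, for a fixed $\alpha^*>0$ and every $k$,

$$\text{either}\quad\alpha_k\ge\alpha^*\quad\text{or}\quad\alpha_k=\nu_k=0. \tag{4.2}$$

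They also include the deflection condition [5, (4.3)], which can be written as

$$(1-\alpha_k)\,t_{k-1}\le\alpha_k\lambda_k\qquad(k\ge1). \tag{4.3}$$

Lemma 2.1 shows that the accuracy bounds do not need (4.3).

**THEOREM 4.1.** *Under* (4.1) *and* (4.2), *the following hold.*

(i) $f^\infty\le f^*+\sigma^*$.

(ii) *If $X^*\ne\emptyset$ and* (4.3) *holds with $\gamma_k=\sigma_k$, then $\{x_k\}$ has a cluster point $x^\infty\in X$ with $f(x^\infty)=f^\infty$. If moreover $\sigma^*=0$, then $x_k\to x^\infty\in X^*$.*

*Proof. Point* i. If the bound fails, there are $y\in X$ and $\delta>0$ such that $f_k-f(y)-\sigma_k\ge2\delta$ for large $k$. Since $t_k\to0$, (4.2) gives $t_k\le\alpha_k\delta$ for large $k$. With $m_k=q_k-t_k$, (2.3) then yields

$$m_k-\delta\ge(1-\alpha_k)(m_{k-1}-\delta).$$

Because $\sum_k\nu_k=\infty$, we have $\alpha_k\ge\alpha^*$ infinitely often, and so $\liminf_k m_k\ge\delta$. Hence $2q_k-t_k\ge2m_k\ge\delta$ for large $k$. Summing (2.2) gives $\sum_k\nu_k<\infty$, a contradiction.

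*Point* ii. For $y\in X^*$, (2.3) and (4.3) give $q_k\ge(1-\alpha_k)q_{k-1}$, so $q_k\ge0$. By (2.2), the sequence $\|x_k-y\|^2+D^2\sum_{j\ge k}\nu_j^2$ is nonincreasing. Thus $\|x_k-y\|$ converges for every $y\in X^*$, and we conclude as in Corollary 3.2(iii). ∎

The three bounds on $f^\infty-f^*$ in [5, Theorem 4.5] are

$$\limsup_k\gamma_k+\frac{\sigma^*+\bar\gamma}{\alpha^*},\qquad \sigma^*\Big(1+(1-\xi)\frac{1-\alpha^*}{\alpha^*}\Big)\ \ \text{with }\xi\in[0,1],\qquad\text{and}\qquad\sigma^*.$$

Each is at least $\sigma^*$, so Theorem 4.1(i) implies them all. This is in line with the finding of [1] that a constant momentum parameter is compatible with diminishing stepsizes on a compact domain.

Theorem 4.1(ii) claims less than [5, Theorem 4.5(iii)], which asserts convergence of the whole sequence even when $\sigma^*>0$. That assertion is false, as the following example shows.

*Example* 4.2. Let $X=\mathbb{R}^2$, $f(x)=\|x\|$, and $x_1=(1,0)$. Take $\alpha_k=1$, $\nu_k=1/k$, and $\gamma_k=\sigma_k=\|x_k\|$. Let $g_k$ be $x_k/\|x_k\|$ rotated clockwise by a right angle. Then (1.2) reads $\|z\|\ge\langle g_k,z\rangle$, which is true. No projection has any effect, $\lambda_k=0$, and $\|d_k\|=1$, so all hypotheses of [5, Theorem 4.5(iii)] hold.

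Since $\|x_{k+1}\|^2=\|x_k\|^2+1/k^2$, the norms increase to $\sigma^*=(1+\pi^2/6)^{1/2}$. At step $k$ the polar angle increases by $\arctan(1/(k\|x_k\|))$. These increments tend to zero and have an infinite sum. Hence every point of the circle of radius $\sigma^*$ about the origin is a cluster point of $\{x_k\}$.

## 5. Conclusions and directions for future work

Inequalities (2.2) and (2.3) have led to:

- a proof of all of [5, Theorem 3.5], valid for all eight projection schemes;
- a single tight estimate, (3.3), that contains its three bounds;
- the accuracy bounds of [5, Theorem 4.5] under (4.1) and (4.2) alone, with a corrected statement on the iterates.

Two refinements seem worth studying. First, the examples of Observation 3.3 have $\alpha=1$ or $\alpha=\beta$. For $\beta_k<\alpha_k<1$, the last inequality in (3.5) discards a positive term, so a bound depending on $\alpha_k$ and $\beta_k$ separately may be smaller. Second, (2.2) ignores the decrease in distance produced by the projection onto $X$. Lee [8] has recently used this decrease to improve the guarantee for nondeflected Polyak steps with a misestimated target, and it is natural to ask whether the improvement survives deflection.
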